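# The exact capacity for mixed memories in Hopfield networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Hopfield networks with $N$ binary neurons, $M$ random patterns and activation function $x^p/p$, $p\ge2$. Gayrard gave sufficient conditions on $M$ for her mixtures of $n$ patterns to be fixed points, one at a time or all together. We determine how far these conditions can be improved. For a mixture of fixed order with positive margin, and $M=O(N^{p-1}/\ln N)$, we find the exact load at which the first of its copies loses stability, and the exact load at which the last one does. The first threshold is given by the ground state of a generalised random energy model built from the Fourier spectrum of the mixture. We optimise it over Gayrard's list. The factor $2+n(p-1)$ in her simultaneous bound is replaced by a sharp constant that stays bounded as $n$ grows.

For even $p$ we also treat symmetric mixtures of growing order. When $M$ is odd and of order $N^{1/3}$, simultaneous stability of the $2^M$ symmetric mixtures of all the patterns has a sharp threshold, determined by the ground state energy of a mixed spin glass.

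## 1. Introduction

### 1.1. Hopfield models

Let $(\xi_i^\mu)_{i,\mu\in\mathbb N}$ be independent uniform signs. For an integer $p\ge2$ put $F(x)=x^p/p$ and $d=p-1$. The first $M$ patterns are stored on $N$ neurons through the energy
$$E_{N,M}(\sigma)=-\sum_{\mu\le M}F\Big(\frac1N\sum_{i\le N}\xi_i^\mu\sigma_i\Big),\qquad \sigma\in\{-1,1\}^N .$$
This is the classical model [12] when $p=2$, and the dense model [14] when $p\ge3$. With $S_i^\mu=\sum_{j\le N,\,j\ne i}\xi_j^\mu\sigma_j$, the retrieval map is $T_i(\sigma)=\operatorname{sign}h_i(\sigma)$, where
$$h_i(\sigma)=N^{-d}\sum_{\mu\le M}\xi_i^\mu\,\Pi(S_i^\mu).\tag{1.1}$$
The gradient rule has $\Pi(S)=S^d$. The Hopfield–Krotov rule has $\Pi(S)=\frac1{2p}[(S+1)^p-(S-1)^p]$. All our results hold for both. A configuration is a fixed point exactly when its *stability*
$$\Delta(\sigma)=\min_{i\le N}\sigma_ih_i(\sigma)$$
is positive.

Besides the patterns, the network has fixed points that are weighted majorities of several patterns. They were found by Amit, Gutfreund and Sompolinsky [1], and the symmetric ones were studied rigorously in [6, 13]. Gayrard [11] constructed a family $\mathcal M_{n,F}$ of such *mixed memories* for every odd order $n$. She proved that they remain fixed points for $M$ up to a constant times $N^d/\ln N$. Her condition for all of them to be stable at once comes from a union bound over roughly $M^n$ memories, and no converse is given.

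Mixtures that share patterns are correlated, and so are the noise terms that destabilise them. We show that these correlations change the capacity at leading order, and we compute it.

### 1.2. Main results

#### 1.2.1. Mixed memories of fixed order

Write $[n]=\{1,\dots,n\}$ and let $x$ be uniform on $\{-1,1\}^n$. We call $m\in\mathbb R^n$ a *profile* if $m_1\ge\dots\ge m_n>0$ and, with $w_\nu=m_\nu^d$ and $f(x)=\operatorname{sign}(w\cdot x)$,
$$C(m):=\min_x|w\cdot x|>0,\qquad \mathbb E[x_\nu f(x)]=m_\nu\quad(\nu\le n).\tag{1.2}$$
The number $C(m)$ is the *margin*.

A *placement* $s=((\mu_\nu,z_\nu))_{\nu\le n}$ consists of distinct indices $\mu_\nu\in[M]$ and signs $z_\nu$. The signs are arbitrary if $p$ is even and equal to $+1$ if $p$ is odd. Let $\mathcal S_M$ be the set of placements. The *copy* of $m$ placed at $s$ is
$$\sigma_i^s=f(\xi_i^s),\qquad \xi_i^s=(z_\nu\xi_i^{\mu_\nu})_{\nu\le n}.$$
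We measure the load by
$$\lambda=\lambda(N,M)=\frac{2\,(2p-3)!!\,M\ln N}{N^{d}}.\tag{1.3}$$

The capacity involves one further quantity. For $A\subset[n]$, and for standard Gaussians $g,g'$ with correlation $\rho$, set
$$q(A)=\mathbb E\big[\mathbb E[f\mid x_\nu,\nu\in A]^2\big],\qquad \kappa(\rho)=\frac{\mathbb E[(gg')^d]}{(2p-3)!!}.$$
Thus $\kappa(\rho)=\rho$ for $p=2$, and $\kappa(\rho)=(1+2\rho^2)/3$ for $p=3$. Put
$$t_k=1+dk,\qquad v_k=\kappa(q([k])),\qquad 0\le k\le n.$$
Let $\varphi:[0,t_n]\to[0,1]$ be the least concave majorant of $(0,0)$ and the points $(t_k,v_k)$. Define
$$\Theta(m)=\int_0^{t_n}\sqrt{\varphi'(t)}\,dt.\tag{1.4}$$
Since $\varphi'\le1$ we have $\Theta(m)\ge1$. By Cauchy–Schwarz $\Theta(m)^2\le1+nd$, with equality exactly when $\varphi$ is linear.

**Theorem 1.1 (Extreme stabilities).** *Fix $p\ge2$ and a profile $m$. Let $M=M(N)\ge n$ be such that $\lambda_N=\lambda(N,M(N))$ is bounded. Then, almost surely,*
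$$\min_{s\in\mathcal S_M}\Delta(\sigma^s)=C(m)-\Theta(m)\sqrt{\lambda_N}+o(1),\tag{1.5}$$
$$\max_{s\in\mathcal S_M}\Delta(\sigma^s)=C(m)-\sqrt{\lambda_N}+o(1).\tag{1.6}$$
*The asymptotics (1.6) also holds for $\Delta(\sigma^{s_0})$, for any placement $s_0$ that does not depend on $N$ and lies in $\mathcal S_{M(N)}$ for large $N$.*

**Corollary 1.2 (Exact capacities).** *Suppose $\lambda_N\to\lambda<\infty$. Almost surely, the following holds for all large $N$.*

(i) *If $\lambda<C(m)^2/\Theta(m)^2$, every copy of $m$ is a fixed point.*

(ii) *If $C(m)^2/\Theta(m)^2<\lambda<C(m)^2$, a prescribed copy $\sigma^{s_0}$ is a fixed point, but some copy is not.*

(iii) *If $\lambda>C(m)^2$, no copy is a fixed point.*

#### 1.2.2. The sharp form of Gayrard's bounds

Let $\alpha^{(r)}=2^{1-r}\binom{r-1}{\lfloor (r-1)/2\rfloor}$. Take a composition $n=n_1+\dots+n_\ell$ whose last part is odd and whose other parts are even, and put $\gamma^{(k)}=\prod_{l\le k}\alpha^{(n_l)}$. Suppose that
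$$2(\gamma^{(k)})^d>\sum_{l>k}n_l(\gamma^{(l)})^d,\qquad 1\le k<\ell.\tag{1.7}$$
Then the vector equal to $\gamma^{(k)}$ on the $k$-th block of $n_k$ coordinates is a profile [11, Propositions 2.7 and 2.8]. We call these profiles *listed*. Their copies are the memories indexed by $\mathcal M_{n,F}$.

Theorems 1.5 and 1.6 of [11] give the sufficient conditions
$$\lambda_N\le\frac{C(m)^2}{2+\varepsilon}\quad\text{(one memory)},\qquad \lambda_N\le\frac{\min_{m\text{ listed}}C(m)^2}{2+nd+\varepsilon}\quad\text{(all memories)}.\tag{1.8}$$
Here we have given her constant its best admissible value, the margin. By Corollary 1.2, the first bound can be doubled and no more. The sharp form of the second is
$$\lambda_c(n,p)=\min_{m\text{ listed}}\frac{C(m)^2}{\Theta(m)^2}.$$

**Theorem 1.3 (Simultaneous capacity).** *Let $n\ge3$ be odd.*

(i) *In the classical model, $\lambda_c(3,2)=1/16$ and $\lambda_c(5,2)=1/96$. For $n\ge7$,*
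$$\lambda_c(n,2)=\frac{2^{-(n+1)}}{\theta_n^2},\qquad \theta_n=1+\sqrt2+\sqrt{3/2}-(2+\sqrt2-\sqrt5)\,2^{-(n-5)/4},$$
*and the minimum is attained by the composition $2+\dots+2+5$.*

(ii) *For $p\ge3$, the minimum is attained by the profile $m^*$ of $2+\dots+2+3$, and*
$$\lambda_c(n,p)=\frac{2^{-d(n-1)}}{\Theta(m^*)^2},\qquad \Theta(m^*)\le5p.$$

*In every case the minimiser also has the smallest margin among the listed profiles.*

The factor $2+nd$ in (1.8) is therefore too large by a factor of order $n$. In the classical model its sharp replacement increases to $13.24\ldots$ as $n\to\infty$. For example, all mixtures of three patterns are stable up to $M\sim N/(32\ln N)$, and the last of them is lost at $M\sim N/(8\ln N)$.

The union bound can have the right order for a particular profile. For the symmetric profile ($\ell=1$) and even $p$ one has $\Theta^2=1+nd$. For the same profile and $p=3$ one has $\Theta=(1+2\sqrt n)/\sqrt3$. Both values follow from (5.1).

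*Remark.* Theorem 1.1 is not restricted to listed profiles. For $p=2$, the vector $\frac18(5,3,3,1,1)$ satisfies (1.2) and is not listed. Its threshold function appears in [18, Example 3.7].

*Remark.* The exponential model $F(x)=e^{\beta Nx}$ behaves differently, and we leave it aside. Take $M=3$ and let $\sigma$ be the majority of the patterns. Each difference $\sigma\cdot\xi^\mu-\sigma\cdot\xi^\nu$, $\mu\neq\nu$, is a sum of $N$ i.i.d. centred variables of variance $2$. With probability tending to one, one overlap thus exceeds the other two by $N^{1/4}$. Then $T(\sigma)$ is the corresponding pattern, and not $\sigma$. So [11, Theorem 1.7] does not hold as stated for $n=3$.

#### 1.2.3. Symmetric memories of growing order

The method of [11] allows $n$ to grow at most logarithmically. For symmetric memories we locate the actual limit. Write $\xi_i=(\xi_i^\mu)_{\mu\le M}$. For $z\in\{-1,0,1\}^M$ with an odd number $n$ of nonzero entries, $\sigma_i^z=\operatorname{sign}(z\cdot\xi_i)$ is a *symmetric mixture of order $n$*.

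Let $H$ be the centred Gaussian field on $\{-1,1\}^M$ with covariance $\frac2\pi\arcsin(z\cdot z'/M)$, and set
$$\mathsf P=\lim_{M\to\infty}M^{-1/2}\,\mathbb E\max_zH(z).\tag{1.9}$$
This is the ground state energy of a mixed spin glass. The limit exists by the Parisi formula and lies in $[2/\pi,\sqrt{2\ln2}]$; see Lemma 6.1.

**Theorem 1.4 (Growing order).** *Let $p$ be even and $M^3/N\to a\in(0,\infty)$. Almost surely, the following holds for all large $N$.*

(i) *If $a<1/(\pi d^2\ln3)$, all symmetric mixtures of all odd orders are fixed points.*

(ii) *Let $M$ be odd and $a_c=2/(\pi d^2\mathsf P^2)$. If $a<a_c$, all $2^M$ symmetric mixtures of order $M$ are fixed points. If $a>a_c$, at least one of them is not.*

The exponent $1/3$ is the same for every even $p$, although the capacity at fixed order grows like $N^{p-1}/\ln N$.

Let us place these results among earlier ones. For $n=1$ and $p=2$, our formulas give the familiar values $N/(2\ln N)$ and $N/(4\ln N)$ of McEliece et al. [16]; see Bovier [4] for upper bounds. The sufficient condition for one pattern of the dense model was proved, in probability, in [9]. For mixtures, the best bounds known to us are (1.8), and we know of no converse.

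The concave-hull expression (1.4) is the ground state formula for Derrida's generalised random energy model (GREM) [5, 10]. The Gaussian field that arises below is a *nonhierarchical* GREM. Bolthausen and Kistler [2] proved that such a field has the free energy of an ordinary GREM along an optimal chain of subsets. Our contribution is to show that this field governs the stability of mixed memories, to identify the chain, and to deduce the capacities. We prove the required extreme value estimates directly, because the actual noise is not Gaussian.

Section 2 collects tools. Section 3 reduces the local fields to sums of independent signs, and Section 4 proves Theorem 1.1. Sections 5 and 6 prove Theorems 1.3 and 1.4.

## 2. Preparatory tools

### 2.1. Probabilistic estimates

We write $|\cdot|$ for the Euclidean norm. Let $\epsilon$ be a vector of independent uniform signs. We use the following standard facts [3, 15].

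* **(H)** $\mathbb P(|\epsilon\cdot b|\ge t)\le2\exp(-t^2/2|b|^2)$ (Hoeffding).
* **(K)** If $t/|b|\to\infty$ and $t\|b\|_\infty/|b|^2\to0$, then $\mathbb P(\epsilon\cdot b>t)\ge\exp(-(1+o(1))t^2/2|b|^2)$ (Kolmogorov; see [15, Lemma 8.1]).
* **(T)** A convex $L$-Lipschitz function $Z$ of $\epsilon$ satisfies $\mathbb P(|Z-\mathbb EZ|\ge t)\le c_1e^{-c_2t^2/L^2}$, with absolute constants (Talagrand).
* **(S)** If two centred Gaussian vectors have equal variances and the first has entrywise smaller covariances, then the first has the larger expected maximum (Slepian).

The next lemma is a version of the interpolation arguments of [7, 8].

**Lemma 2.1.** *Let $Y_1,\dots,Y_R$ be independent, centred, bounded random vectors indexed by a finite set $\mathcal T$, and let $W=\sum_rY_r$. Let $G$ be a centred Gaussian vector whose covariances differ from those of $W$ by at most $\zeta$. Then for every $\beta>0$,*
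$$|\mathbb E\max W-\mathbb E\max G|\le\frac{\ln|\mathcal T|}{\beta}+\beta\zeta+3\beta^2\sum_r\mathbb E\|Y_r\|_\infty^3 .$$

*Proof.* The function $\Psi(y)=\beta^{-1}\ln\sum_{\tau\in\mathcal T}e^{\beta y_\tau}$ satisfies $0\le\Psi-\max\le\beta^{-1}\ln|\mathcal T|$. The absolute values of its second partial derivatives sum to at most $2\beta$, and those of its third to at most $6\beta^2$.

Take $G$ independent of the $Y_r$, and put $Z=\sqrt tW+\sqrt{1-t}\,G$. Gaussian integration by parts gives
$$\frac d{dt}\mathbb E\Psi(Z)=\frac1{2\sqrt t}\sum_r\mathbb E[\nabla\Psi(Z)\cdot Y_r]-\frac12\mathbb E\langle\nabla^2\Psi(Z),\operatorname{Cov}G\rangle .$$
Replacing $\operatorname{Cov}G$ by $\sum_r\operatorname{Cov}Y_r$ costs at most $\beta\zeta$. Expand the two terms of index $r$ around $Z-\sqrt tY_r$, which is independent of $Y_r$. The first-order term vanishes and the second-order terms cancel. The remainders total at most $(\frac32+3)\sqrt t\,\beta^2\,\mathbb E\|Y_r\|_\infty^3$. Integrate over $t\in[0,1]$. ∎

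### 2.2. The concave majorant

Expanding $g^d$ in Hermite polynomials shows that $\kappa$ is a polynomial of degree $d$ with nonnegative coefficients and $\kappa(1)=1$. So on $[0,1]$ it is convex and strictly increasing, with $\kappa'\le d$.

In terms of Fourier–Walsh coefficients, $q(A)=\sum_{U\subset A}\hat f(U)^2$. Hence $q$ is increasing and has increasing increments. By the convexity and monotonicity of $\kappa$, the same holds for $V=\kappa\circ q$:
$$V(A\cup E)-V(A)\le V(A'\cup E)-V(A')\qquad\text{if }A\subset A',\ E\cap A'=\emptyset.\tag{2.1}$$

Let $0\le k_1<\dots<k_r=n$ be the indices $k$ with $\varphi(t_k)=v_k$. Put $\tau_0=0$ and $\tau_j=t_{k_j}$. Then $\varphi$ is affine on $[\tau_{j-1},\tau_j]$, with slopes $\chi_1\ge\dots\ge\chi_r$. These slopes are positive, because $q([n-1])\le1-m_n^2<1$.

Set $u_0=\varphi(1)$ and $u_\nu=\varphi(t_\nu)-\varphi(t_{\nu-1})$ for $1\le\nu\le n$. Then $\sum_{\nu=0}^nu_\nu=1$ and
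$$\Theta(m)=\sum_{j=1}^r\sqrt{\chi_j}\,(\tau_j-\tau_{j-1})=\sqrt{u_0}+\sum_{\nu=1}^n\sqrt{d\,u_\nu}.\tag{2.2}$$
The first expression will bound the noise from above. The second will bound it from below, through the following lemma.

**Lemma 2.2 (Additive majorant).** *For every $A\subset[n]$, $V(A)\le u_0+\sum_{\nu\in A}u_\nu$.*

*Proof.* We first show that $V(A)\le v_{|A|}$. Let $\nu<\nu'$ lie outside a set $A'$. The function $f$ is monotone. Since $w_\nu\ge w_{\nu'}$, it does not decrease when $(x_\nu,x_{\nu'})$ changes from $(-1,1)$ to $(1,-1)$. Therefore
$$\mathbb E[x_\nu f\mid x_{A'}]\ge\mathbb E[x_{\nu'}f\mid x_{A'}]\ge0 .$$
Now $q(A'\cup\{\nu\})=q(A')+\mathbb E\big[\mathbb E[x_\nu f\mid x_{A'}]^2\big]$, so replacing $\nu'$ by $\nu$ does not decrease $q$. Repeating such replacements gives $V(A)\le v_{|A|}\le\varphi(t_{|A|})$.

Put $A_j=A\cap[k_j]$. The numbers $u_\nu$ are constant for $1\le\nu\le k_1$, so
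$$V(A_1)\le\varphi(t_{|A_1|})=u_0+\sum_{\nu\in A_1}u_\nu .$$
For $j\ge2$ let $E=A_j\setminus A_{j-1}$. By (2.1), and because $\varphi$ is affine on $[\tau_{j-1},\tau_j]$,
$$V(A_j)-V(A_{j-1})\le V([k_{j-1}]\cup E)-v_{k_{j-1}}\le\varphi(t_{k_{j-1}+|E|})-\varphi(t_{k_{j-1}})=\sum_{\nu\in E}u_\nu .$$
Sum over $j$. ∎

## 3. Reduction to sums of independent signs

In this section and the next, $p$, $m$ and a constant $\Lambda$ are fixed. All estimates are uniform over $M\ge n$ with $\lambda(N,M)\le\Lambda$. In particular $M\le N^d$ for large $N$. The letter $c$ denotes positive constants.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-K})$ for every $K$. There are polynomially many sites and placements, so such estimates hold for all of them at once. Put
$$\eta=\eta_N=\exp(-\tfrac12\sqrt{\ln N}).$$
Then $\eta=N^{-o(1)}$, while $\eta(\ln N)^K\to0$ for every $K$.

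Write $\mu\in s$ if the placement $s$ uses pattern $\mu$. For finite sets $J$ of sites and $B$ of patterns, define
$$b_J^\mu(s)=\mathbf 1_{\mu\notin s}\Big(\frac1N\sum_{j\in J}\xi_j^\mu\sigma_j^s\Big)^d,\qquad X_i^{J,B}(s)=\sum_{\mu\in B}\xi_i^\mu\,b^\mu_{J\setminus\{i\}}(s),$$
and let $X_i=X_i^{[N],[M]}$. The coefficients $b^\mu_{J\setminus\{i\}}(s)$ are independent of the column $(\xi_i^\mu)_\mu$.

For $\mu\notin s$, the inner sum consists of $|J|$ independent signs. By (H) it is w.o.p. at most $\sqrt{|J|}\ln N$ in absolute value. Thus, for $|J|\le2N$,
$$|b_J^\mu(s)|\le cN^{-d/2}(\ln N)^d\quad\text{w.o.p.}\tag{3.1}$$
Call a deterministic pair $(J,B)$ *close* if $|J\triangle[N]|\le\eta N$ and $|B\triangle[M]|\le\eta N^d$.

**Lemma 3.1 (Signal and noise).** *Let $(J,B)$ be close. W.o.p., for all $i\le N$ and $s\in\mathcal S_M$,*

(i) $\sigma_i^sh_i(\sigma^s)=|w\cdot\xi_i^s|+\sigma_i^sX_i(s)+o(1)$;

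(ii) $X_i^{J,B}(s)=X_i(s)+o(1)$, *and* $X_i(s)=O((\ln N)^{d+1})$.

**Lemma 3.2 (Covariance).** *Let $(J,B)$ be close and let $\rho(s,s')=\mathbb E[\sigma_1^s\sigma_1^{s'}]$. W.o.p., for all $s,s'\in\mathcal S_M$,*
$$2\ln N\sum_{\mu\in B}b_J^\mu(s)\,b_J^\mu(s')=\lambda\,\kappa(\rho(s,s'))+o(1).$$

If $s$ and $s'$ coincide at the positions in $A$ and share no other pattern, then $\rho(s,s')=q(A)$. In that case $\kappa(\rho(s,s'))=V(A)$.

*Proof of Lemma 3.1.* (i) For $\sigma=\sigma^s$, Hoeffding's inequality and (1.2) give $S_i^{\mu_\nu}/N=z_\nu m_\nu+o(1)$ w.o.p. Since $z_\nu^d=z_\nu$, the terms $\mu\in s$ of (1.1) add up to $w\cdot\xi_i^s+o(1)$.

For both rules,
$$|\Pi(S)-S^d|\le c(1+|S|)^{d-1}.\tag{3.2}$$
So the remaining terms differ from $X_i(s)$ by a linear form in column $i$. Its coefficients are independent of that column, and w.o.p. have norm at most $cN^{-1/2}(\ln N)^{d-1}$. By (H) the difference is $o(1)$ w.o.p.

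(ii) The difference $X_i^{J,B}(s)-X_i(s)$ is again such a linear form. For $\mu\in B\cap[M]$, the two inner sums differ w.o.p. by at most $\sqrt{\eta N}\ln N$. The coefficient of $\xi_i^\mu$ is then at most $c\sqrt\eta\,N^{-d/2}(\ln N)^d$. There are at most $\eta N^d$ other coefficients, and they obey (3.1).

The coefficient vector thus has norm at most $c\sqrt\eta(\ln N)^d$. By (H), the difference is w.o.p. at most $c\sqrt\eta(\ln N)^{d+1}=o(1)$. The bound on $X_i(s)$ follows from (3.1) and (H). ∎

*Proof of Lemma 3.2.* Patterns used by $s$ or $s'$ contribute zero to the sum. Condition on them. W.o.p. the overlap $\hat\rho=|J|^{-1}\sum_{j\in J}\sigma_j^s\sigma_j^{s'}$ equals $\rho(s,s')+o(1)$.

For the other $\mu$, the variables $U_\mu=N^db_J^\mu(s)b_J^\mu(s')$ are i.i.d. Split $J$ according to whether $\sigma_j^s=\sigma_j^{s'}$. This gives $U_\mu=(Y_+^2-Y_-^2)^d$, where $Y_\pm$ are independent sums of $|J|(1\pm\hat\rho)/2$ signs, divided by $\sqrt N$. Each fixed moment of $Y_\pm$ differs by $O(1/N)$ from that of a centred Gaussian with the same variance. Hence $\mathbb EU_\mu=(2p-3)!!\,\kappa(\hat\rho)+o(1)$.

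We have $|U_\mu|\le(4N)^d$ always, and $|U_\mu|\le c(\ln N)^{2d}$ w.o.p. Truncation at the latter level therefore changes the mean by $O(N^{-K})$ for every $K$. Hoeffding's inequality gives, w.o.p.,
$$N^{-d}\sum_\mu(U_\mu-\mathbb EU_\mu)=O\big(N^{-d/2}(\ln N)^{2d+1}\big).$$
It remains to note that $2(2p-3)!!\,|B|N^{-d}\ln N=\lambda+o(1)$. ∎

## 4. Exact conditions for retrieval

Write $C=C(m)$ and $\Theta=\Theta(m)$, and fix $x^*$ with $w\cdot x^*=C$. Call a pair $(i,s)$ *critical* if $\xi_i^s=x^*$. At a critical pair, $\sigma_i^s=1$ and the signal $|w\cdot\xi_i^s|$ takes its least value $C$.

**Proposition 4.1 (Extremes of the noise).** *For every $\varepsilon>0$ there is $c>0$ such that, for large $N$, each of the following events has probability at least $1-N^{-c}$. Event (c) holds w.o.p.*

(a) *For a given $s\in\mathcal S_M$, $\max_i|X_i(s)|\le\sqrt\lambda+\varepsilon$.*

(b) $\max_{i,s}|X_i(s)|\le\Theta\sqrt\lambda+\varepsilon$.

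(c) *For every $s$ there is a critical pair $(i,s)$ with $X_i(s)\le-\sqrt\lambda+\varepsilon$.*

(d) *There is a critical pair $(i,s)$ with $X_i(s)\le-\Theta\sqrt\lambda+\varepsilon$.*

### 4.1. Proof of (a) and (b)

Let $1\le\tau\le t_n$. Suppose that $y\in\mathbb R^M$ is independent of $\xi_i$, and that $2\ln N\,|y|^2\le\lambda\tau+o(1)$ w.o.p. Since $(\sqrt\lambda+\varepsilon)^2\ge\lambda+\varepsilon^2$ and $\lambda\le\Lambda$, (H) gives
$$\mathbb P\big(|\xi_i\cdot y|>\tau(\sqrt\lambda+\varepsilon)\big)\le N^{-\tau-c}.\tag{4.1}$$
Fix $i$ and write $b(s)=(b^\mu_{[N]\setminus\{i\}}(s))_{\mu\le M}$. By Lemma 3.2, (4.1) applies to $y=b(s)$ with $\tau=1$. A union bound over $i$ gives (a).

For (b), let $\bar b_k(s)$ be the average of $b(s')$ over the placements $s'$ that agree with $s$ in the first $k$ positions. Let $k\le l$, and choose $s'$ and $s''$ independently from the sets defining $\bar b_k(s)$ and $\bar b_l(s)$. With probability $1-O(1/M)$ they share only their first $k$ patterns. Since $\lambda/M\to0$, Lemma 3.2 yields, w.o.p.,
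$$2\ln N\;\bar b_k(s)\cdot\bar b_l(s)=\lambda v_k+o(1).$$
Put $e_1=\bar b_{k_1}(s)$ and $e_j=\bar b_{k_j}(s)-\bar b_{k_{j-1}}(s)$ for $j\ge2$. Then
$$2\ln N\;e_j\cdot e_l=\lambda\chi_j(\tau_j-\tau_{j-1})\mathbf 1_{j=l}+o(1).$$
Hence $y_j=\sum_{l\le j}e_l/\sqrt{\chi_l}$ satisfies $2\ln N\,|y_j|^2=\lambda\tau_j+o(1)$.

The vector $y_j$ is independent of $\xi_i$. It is indexed by $i$ and the first $k_j$ entries of $s$, for which there are at most $2^nN^{\tau_j}$ choices. By (4.1), with probability $1-O(N^{-c})$ we have $|\xi_i\cdot y_j|\le\tau_j(\sqrt\lambda+\varepsilon)$ for all $i$, $s$ and $j$.

With $\chi_{r+1}=0$, summation by parts gives $b(s)=\sum_j(\sqrt{\chi_j}-\sqrt{\chi_{j+1}})\,y_j$. The coefficients are nonnegative because $\varphi$ is concave. So by (2.2),
$$|X_i(s)|\le(\sqrt\lambda+\varepsilon)\sum_j(\sqrt{\chi_j}-\sqrt{\chi_{j+1}})\,\tau_j=\Theta(\sqrt\lambda+\varepsilon).$$
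Replacing $\varepsilon$ by $\varepsilon/\Theta$ proves (b). ∎

### 4.2. Proof of (c)

Let $I$ consist of the first $\lfloor\eta N\rfloor$ sites, and let $J=[N]\setminus I$. Fix $s$. Condition on the columns in $J$, and suppose that (3.1) and the conclusion of Lemma 3.2 hold for $(J,[M])$. The events
$$\mathcal E_i=\{\xi_i^s=x^*\}\cap\{X_i^{J,[M]}(s)\le-\sqrt\lambda+\varepsilon/2\},\qquad i\in I,$$
are then independent. The two conditions defining $\mathcal E_i$ involve disjoint sets of signs.

If $\sqrt\lambda\le\varepsilon/2$, symmetry gives $\mathbb P(\mathcal E_i)\ge2^{-n-1}$. Otherwise apply (K) with $t=\sqrt\lambda-\varepsilon/4$. It gives
$$\mathbb P(\mathcal E_i)\ge2^{-n}N^{-(1+o(1))t^2/\lambda}\ge N^{-1+c}.$$
In both cases, the probability that no $\mathcal E_i$ occurs is at most $\exp(-|I|N^{-1+c})\le\exp(-N^{c/2})$. Lemma 3.1(ii) and a union bound over $s$ finish the proof. ∎

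### 4.3. Proof of (d)

If $\Theta\sqrt\lambda\le\varepsilon/2$, then (d) follows from (c) applied with $\varepsilon/2$. We may thus assume that $\lambda$ is bounded below, so that $M\gg\eta N^d$.

**Decoupling.** Keep $I$ and $J$ as above. Let $L=\lfloor\eta N^d/(3n)\rfloor$. Choose disjoint sets $Q_1,\dots,Q_n\subset[M]$ of size $3L$, and let $B$ be the rest of $[M]$. The pair $(J,B)$ is close.

W.o.p., for every $i\in I$ and every $\nu$, at least $L$ indices $\mu\in Q_\nu$ satisfy $\xi_i^\mu=x_\nu^*$. Let $Q_{i,\nu}$ consist of the first $L$ of them. Taking all signs $z_\nu$ equal to $+1$, put
$$\mathcal T=\{(i,s):i\in I,\ s\in Q_{i,1}\times\dots\times Q_{i,n}\}.$$
Every pair in $\mathcal T$ is critical.

Condition on the columns in $J$ and on the patterns in $\bigcup_\nu Q_\nu$. This fixes $\mathcal T$ and the coefficients $b_J^\mu(s)$. We may assume that they satisfy (3.1) and the conclusion of Lemma 3.2. The signs $(\xi_i^\mu)_{i\in I,\mu\in B}$ remain independent and uniform.

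**Gaussian comparison.** On $\mathcal T$ define
$$W(i,s)=-\sqrt{2\ln N/\lambda}\;X_i^{J,B}(s).$$
This is a sum of independent centred vectors $Y_\mu$, $\mu\in B$. By (3.1), $\sum_\mu\|Y_\mu\|_\infty^3\le N^{-d/2+o(1)}$. By Lemma 3.2, the covariance of $W$ is uniformly within $o(1)$ of
$$\mathbf 1_{i=i'}\,V(\{\nu:\mu_\nu=\mu'_\nu\}).\tag{4.2}$$
This kernel is positive semidefinite, since $\rho$ is and $\kappa$ has nonnegative coefficients. Let $G$ be the centred Gaussian field with covariance (4.2); it is the nonhierarchical GREM mentioned in the introduction. Apply Lemma 2.1 with $\beta=K\sqrt{\ln N}$, and let $N\to\infty$ and then $K\to\infty$. We obtain
$$\mathbb E\max W=\mathbb E\max G+o(\sqrt{\ln N}).$$

**The Gaussian maximum.** With independent standard Gaussians $g_i$ and $g_{i,\mu}$, set
$$G'(i,s)=\sqrt{u_0}\,g_i+\sum_{\nu=1}^n\sqrt{u_\nu}\,g_{i,\mu_\nu}.$$
Both $G$ and $G'$ have variance one. By Lemma 2.2, the covariances of $G'$ dominate (4.2). So (S) gives $\mathbb E\max G\ge\mathbb E\max G'$.

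Choose $i$ to maximise $g_i$, and then each $\mu_\nu\in Q_{i,\nu}$ to maximise $g_{i,\mu_\nu}$. Since $|I|=N^{1-o(1)}$ and $L=N^{d-o(1)}$, (2.2) gives
$$\mathbb E\max G'\ge(1-o(1))\Big(\sqrt{u_0}+\sum_\nu\sqrt{du_\nu}\Big)\sqrt{2\ln N}=(\Theta-o(1))\sqrt{2\ln N}.$$

**Concentration.** The variable $\max W$ is a convex function of the remaining signs, with Lipschitz constant $1+o(1)$. By (T), for each $\varepsilon'>0$ it exceeds $(\Theta-\varepsilon')\sqrt{2\ln N}$ with probability at least $1-N^{-c}$. Lemma 3.1(ii) now gives (d). ∎

### 4.4. Proof of Theorem 1.1

The probabilities $N^{-c}$ need not be summable, so we pass to a subsequence. Choose $\Lambda>1+\sup_N\lambda_N$ and put $N_k=\lfloor e^{(\ln k)^2}\rfloor$. Then $\sum_kN_k^{-c}<\infty$ for every $c>0$, and
$$N_{k+1}/N_k-1=O(k^{-1}\ln k)=o(\eta_{N_k}).$$
Let $\mathcal A_k$ be the set of integers $M'=n+j\lfloor\eta_{N_k}N_k^d/2\rfloor$, $j\ge0$, with $\lambda(N_k,M')\le\Lambda$. It has $N_k^{o(1)}$ elements.

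Fix $\varepsilon>0$. By Borel–Cantelli, almost surely for large $k$, statements (b) and (d) hold for every system $(N_k,M')$ with $M'\in\mathcal A_k$. So does (a) for $s_0$, whenever $s_0\in\mathcal S_{M'}$.

Now let $N_k\le N<N_{k+1}$ and $M=M(N)$. Take the nearest $M^-\in\mathcal A_k$ and $M^+\in\mathcal A_{k+1}$ with $M^-\le M\le M^+$. For large $N$, the pairs $([N_k],[M^-])$ and $([N_{k+1}],[M^+])$ are close, and the loads of both systems are $\lambda_N+o(1)$. The normalisations $N_k^{-d}$ and $N_{k+1}^{-d}$ differ from $N^{-d}$ by a factor $1+o(\eta)$. By Lemma 3.1(ii) and Borel–Cantelli, the noise fields of the two systems therefore differ from $X_i(s)$ by $o(1)$, almost surely and uniformly over $[N]\times\mathcal S_M$.

The three index sets are nested, and whether a pair is critical does not depend on $N$ or $M$. Hence (a) and (b) pass from the larger system to $(N,M)$, and (d) passes from the smaller one, with $2\varepsilon$ in place of $\varepsilon$. Statement (c) and Lemma 3.1(i) hold for all large $N$ directly by Borel–Cantelli.

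By Lemma 3.1(i), for every $s$,
$$C-\max_i|X_i(s)|-o(1)\le\Delta(\sigma^s)\le C+\min_{i:\,(i,s)\text{ critical}}X_i(s)+o(1).$$
Let $\varepsilon\to0$ along a sequence. Then (b) and (d) give (1.5), while (a) and (c) give the statement about $s_0$. The upper bound in (1.6) is (c). The lower bound follows by placing $s_0$ on the first $n$ patterns. This proves Theorem 1.1, and Corollary 1.2 is immediate. ∎

## 5. Computing the capacity for the classical and dense models

Let $m$ be listed, with $n\ge3$. Since $\alpha^{(1)}=1$ and $\alpha^{(2j+1)}=\alpha^{(2j)}$, a last part equal to $1$ can be merged with the preceding one. So we assume $n_\ell\ge3$. Put $\bar n_k=n_1+\dots+n_k$ and $\gamma^{(0)}=1$.

By (1.7), $f$ is the sign of the first nonzero block sum. For $k<\ell$, the $k$-th block sums to zero with probability $\alpha^{(n_k)}$. Hence $q([\bar n_k])=1-\gamma^{(k)}$. The function $f$ is symmetric within each block, so (2.1) shows that $j\mapsto v_j$ is convex on each interval $[\bar n_{k-1},\bar n_k]$. Thus $\varphi$ is the least concave majorant of
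$$(0,0),\qquad\big(1+d\bar n_k,\ \kappa(1-\gamma^{(k)})\big)\ \ (0\le k<\ell),\qquad(t_n,1).\tag{5.1}$$
We extend $\varphi$ by $1$ beyond $t_n$. From $\alpha^{(2)}=\frac12$ and $\alpha^{(2j+2)}/\alpha^{(2j)}=\frac{2j+1}{2j+2}$ we get
$$\tfrac12\big(\tfrac34\big)^{\lfloor r/2\rfloor-1}\le\alpha^{(r)}\le\tfrac12,\qquad r\ge2.\tag{5.2}$$

**Lemma 5.1.** *Let $m$ and $m^*$ be listed profiles of order $n$, and suppose that all parts of $m^*$ except the last equal $2$. Suppose $D\ge1$ and that the composition of $m$ satisfies*
$$1+d\,\bar n_{\min(k,\ell)}\le D(1+2dk)\qquad\text{for all }k\ge1.\tag{5.3}$$
*Then $\Theta(m)\le\sqrt D\,\Theta(m^*)$.*

*Proof.* Since $\gamma^{(k)}\le2^{-k}$, (5.1) and (5.3) give $\varphi(D(1+2dk))\ge\kappa(1-2^{-k})$ for all $k\ge0$. So the concave function $t\mapsto\varphi(Dt)$ lies above the points that define the majorant $\varphi_*$ of $m^*$. Consequently $\psi(t):=\varphi_*(t/D)\le\varphi(t)$.

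Both $\psi$ and $\varphi$ are distribution functions on $[0,Dt_n]$, and $(\psi')^{-1/2}$ is nondecreasing there. Stochastic domination gives
$$\int\frac{\varphi'}{\sqrt{\psi'}}\le\int\sqrt{\psi'}=\sqrt D\,\Theta(m^*).$$
By Cauchy–Schwarz, $\Theta(m)^2\le\int\varphi'/\sqrt{\psi'}\cdot\int\sqrt{\psi'}\le D\,\Theta(m^*)^2$. ∎

### 5.1. The classical model: proof of Theorem 1.3(i)

By [11, Lemma 6.1], the listed profiles are the symmetric one and those of the compositions $(n_1,2,\dots,2,n_\ell)$ with $n_1$ even and $n_\ell\in\{3,5\}$.

The symmetric profile has margin $\alpha^{(n)}$. For the others put $\gamma=\gamma^{(\ell-1)}=\alpha^{(n_1)}2^{-(\ell-2)}$. The first $\ell-1$ blocks contribute an even multiple of $\gamma$ to $w\cdot x$, and the values $0$ and $2\gamma$ occur. The last block contributes $\gamma$ times an element of $\{\pm\frac12,\pm\frac32\}$ if $n_\ell=3$, or of $\{\pm\frac38,\pm\frac98,\pm\frac{15}8\}$ if $n_\ell=5$. The margin is therefore $\gamma/2$ or $\gamma/8$ respectively.

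For $n=3$ only the symmetric profile is listed, with $C=\frac12$ and $\Theta^2=4$. For $n=5$, the compositions $(5)$ and $(2,3)$ have margins $\frac38$ and $\frac14$. By (5.1), $\varphi$ is linear for both, so $\Theta^2=6$. This gives the values $1/16$ and $1/96$.

Let $n\ge7$, and let $m^*$ come from $L=(n-5)/2$ twos followed by a five. Its margin is $2^{-(n+1)/2}$. Consider the polygon through $(0,0)$, the points $(1+2k,1-2^{-k})$ for $1\le k\le L$, and $(n+1,1)$. Its slopes are $\frac16$, then $2^{-k-1}$ for $2\le k\le L$, then $2^{-L}/5$. They decrease, so this polygon is $\varphi_*$, and
$$\Theta(m^*)=\sqrt{3/2}+\sum_{k=2}^L2^{(1-k)/2}+\sqrt5\,2^{-L/2}=\theta_n .$$

Let $m\ne m^*$ be listed and put $e=\lfloor n_1/2\rfloor-1$. The margins above and (5.2) give $C(m)\ge(3/2)^eC(m^*)$. If $e=0$, then $n_\ell=3$ and $C(m)=2C(m^*)$.

Moreover $\bar n_1\le2e+3$ and $\bar n_k\le2k+2e+3$ for $k\ge2$. So (5.3) holds with $D=\max(2,1+e)$. In every case $\sqrt D<C(m)/C(m^*)$. Lemma 5.1 now gives $C(m)/\Theta(m)>C(m^*)/\Theta(m^*)$. ∎

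### 5.2. The dense model: proof of Theorem 1.3(ii)

Bessel's inequality for the majority function gives $r(\alpha^{(r)})^2\le1$ for odd $r$. Hence $(r+1)(\alpha^{(r)})^2\le1$ for even $r$. Since $d\ge2$, downward induction on $k$ yields
$$\sum_{l>k}n_l(\gamma^{(l)})^d\le(\gamma^{(k)})^d .$$
So (1.7) always holds, as is also shown in [11, Lemma 6.3]. Moreover $|w\cdot x|\ge(\gamma^{(k)})^d$ when the $k$-th block is the first with nonzero sum, and equality is possible for $k=\ell$. Thus $C(m)=(\gamma^{(\ell)})^d$. In particular $C(m^*)=2^{-d(n-1)/2}$.

For $m\ne m^*$, write $n=2\ell+2e+1$ with $e\ge1$. By (5.2),
$$C(m)\ge(3/2)^{de}C(m^*)\ge(9/4)^eC(m^*).$$
Since $\bar n_k\le2k+2e+1$, condition (5.3) holds with $D=e+\frac32$. As $\sqrt D<(9/4)^e$, Lemma 5.1 shows that $m^*$ is the minimiser.

It remains to bound $\Theta(m^*)$. Viewing $m^*$ as $2+\dots+2+1$ gives $q([2k])=1-2^{-k}$ whenever $2k<n$. Since $\kappa'\le d$, we get $1-\varphi_*(1+2dk)\le d\,2^{-k}$ for all $k\ge0$. Apply Cauchy–Schwarz on $[0,1]$ and on each subsequent interval of length $2d$:
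$$\Theta(m^*)\le1+\sum_{k\ge0}\sqrt{2d\cdot d\,2^{-k}}=1+(2+2\sqrt2)\,d\le5p.\qquad∎$$

## 6. Symmetric memories of growing order

**Lemma 6.1.** *The limit (1.9) exists and lies in $[2/\pi,\sqrt{2\ln2}]$. For odd $M$ and any $x\in\{-1,1\}^M$,*
$$\mathbb E\max_{z\cdot x=1}H(z)=(\mathsf P+o(1))\sqrt M .$$

*Proof.* Write $\frac2\pi\arcsin t=\sum_{k\ge1}a_kt^k$, where $a_k\ge0$ and $\sum_ka_k=1$. Truncating the series at degree $K$ splits $H$ into a field $H_K$ and an independent remainder. The remainder changes the expected maximum by at most $(2M\ln2\sum_{k>K}a_k)^{1/2}$.

The Parisi formula [17, Theorem 1] covers every finite mixture, including linear and odd terms. It shows that $M^{-1}\mathbb E\ln\sum_ze^{\beta\sqrt MH_K(z)}$ converges for every $\beta>0$. Divided by $\beta$, this quantity is within $(\ln2)/\beta$ of $M^{-1/2}\mathbb E\max H_K$. Letting $\beta\to\infty$ and then $K\to\infty$ proves that the limit exists. The linear term alone gives $\mathsf P\ge2/\pi$, and the union bound gives $\mathsf P\le\sqrt{2\ln2}$.

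The law of $H$ is invariant under sign changes of coordinates, so all slices $\{z\cdot x=1\}$ have the same expected maximum. Starting from $x$, flip the coordinates one at a time in cyclic order. This gives a closed path of $2M$ vectors passing through $-x$. Along it, the inner product with any given $z$ is odd, moves by $\pm2$ and changes sign. It therefore takes the value $1$.

Thus $2M$ slices cover the cube. By Gaussian concentration, the expected maximum over the cube exceeds that over one slice by at most $\sqrt{2\ln(2M)}$. ∎

### 6.1. Expansion of the local field

Assume from now on the hypotheses of Theorem 1.4. Let $z$ have order $n$ and write $\alpha=\alpha^{(n)}$. Then $\mathbb E[\xi_j\sigma_j^z]=\alpha z$, and
$$\alpha\ge\alpha^{(M)}=(1+o(1))\sqrt{2/(\pi M)}.$$
Put $\delta_i(z)=N^{-1}\sum_{j\ne i}(\xi_j\sigma_j^z-\alpha z)\in\mathbb R^M$. For $\sigma=\sigma^z$ we have $S_i^\mu/N=(1-\frac1N)\alpha z_\mu+\delta_i^\mu(z)$.

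For a unit vector $u$, the variable $(u\cdot\xi_j)\sigma_j^z$ has the same absolute value as $u\cdot\xi_j$. It is thus sub-Gaussian with an absolute constant, and $\mathbb P(u\cdot\delta_i(z)>t)\le e^{-cNt^2}$. Take a union bound over the sites, the at most $3^M$ vectors $z$, and a $\frac12$-net of the sphere with at most $5^M$ points. It shows that w.o.p.
$$\max_{i,z}|\delta_i(z)|=O(\sqrt{M/N})=O(1/M).$$

Let $U=[M]$ if $p=2$, and let $U$ be the support of $z$ if $p\ge4$. Define $g_j=M^{-1/2}\sum_{\mu\in U}\xi_i^\mu\xi_j^\mu$ and
$$Z_i(z)=\sqrt{\frac NM}\sum_{\mu\in U}\xi_i^\mu\delta_i^\mu(z)=\frac1{\sqrt N}\sum_{j\ne i}\big(g_j\sigma_j^z-\mathbb E[g_j\sigma_j^z\mid\xi_i]\big).$$
Since $d$ is odd, expanding (1.1) gives, w.o.p. and uniformly in $i$ and $z$,
$$\sigma_i^zh_i(\sigma^z)=\alpha^{d-1}\Big[\alpha\,|z\cdot\xi_i|+d\sqrt{M/N}\,\sigma_i^zZ_i(z)+o(\alpha)\Big].\tag{6.1}$$
Indeed, the terms of degree at least two in $\delta_i(z)$ occur only for $p\ge4$, and they total $O(\alpha^{d-2}|\delta_i(z)|^2)=O(\alpha^d/M)$. The factor $1-1/N$ and the error (3.2) contribute $O(\alpha^{d-1}M/N)=o(\alpha^d)$.

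### 6.2. Proof of Theorem 1.4

(i) Given $\xi_i$, the summands of $\sqrt N\,Z_i(z)$ are i.i.d., centred and uniformly sub-Gaussian, with variance at most one. Their logarithmic moment generating function is at most $t^2/2+O(|t|^3)$ for $|t|\le1$. As $M/N\to0$, Chernoff's bound gives, for fixed $y>0$,
$$\mathbb P(|Z_i(z)|>y\sqrt M)\le2e^{-(1-o(1))y^2M/2}.$$
Hence, for every $y>\sqrt{2\ln3}$,
$$\max_{i,z}|Z_i(z)|\le y\sqrt M\quad\text{w.o.p.}\tag{6.2}$$
We have $|z\cdot\xi_i|\ge1$ and $M/\sqrt N=(\sqrt a+o(1))/\sqrt M$. So (6.1) is positive for all $i$ and $z$ provided $d\,y\sqrt a<\sqrt{2/\pi}$. Such a $y$ exists when $a<1/(\pi d^2\ln3)$. Borel–Cantelli completes the proof.

(ii) Now $z\in\{-1,1\}^M$ and $U=[M]$. By (6.1) and (6.2), there is a constant $K\ge1$ such that w.o.p. $\sigma_i^zh_i(\sigma^z)>0$ whenever $|z\cdot\xi_i|>K$. Condition on $\xi_i$, and let $\mathcal T$ be either the band $\{|z\cdot\xi_i|\le K\}$ or the slice $\{z\cdot\xi_i=1\}$. We claim that for every $\varepsilon>0$,
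$$\Big|\max_{z\in\mathcal T}(-Z_i(z))-\mathsf P\sqrt M\Big|\le\varepsilon\sqrt M\quad\text{w.o.p.}\tag{6.3}$$

For $z,z'\in\mathcal T$, the vector $(g_j,\ z\cdot\xi_j/\sqrt M,\ z'\cdot\xi_j/\sqrt M)$ is a sum of $M$ independent vectors of norm $O(M^{-1/2})$. The covariance of its first coordinate with each of the others is $O(1/M)$. Apply the central limit theorem along any sequence for which $z\cdot z'/M$ converges. The limiting first coordinate is independent of the other two, and $g_j^2$ is uniformly integrable. Two standard Gaussians of correlation $t$ have signs of correlation $\frac2\pi\arcsin t$. We conclude that, uniformly on $\mathcal T$,
$$\operatorname{Cov}(Z_i(z),Z_i(z'))=\tfrac2\pi\arcsin(z\cdot z'/M)+o(1).$$

The $j$-th summand of $Z_i$ has sup norm at most $(|g_j|+1)/\sqrt N$, so the third moments in Lemma 2.1 sum to $O(N^{-1/2})$. Apply that lemma with $\beta=K'\sqrt M$, and let $N\to\infty$ and then $K'\to\infty$. Since $\mathcal T$ lies between a slice and the cube, Lemma 6.1 gives
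$$\mathbb E\max_{\mathcal T}(-Z_i)=(\mathsf P+o(1))\sqrt M.$$

For concentration, replace $g_j$ by $g_j\mathbf 1_{|g_j|\le\ln N}$ and leave the centring unchanged. W.o.p. this changes nothing, and it changes the expected maximum by $o(1)$. Each column now affects the maximum by at most $2\ln N/\sqrt N$. By the bounded differences inequality [3], a deviation of $\varepsilon\sqrt M/2$ from the mean has probability at most $2\exp(-c\varepsilon^2M/\ln^2N)$. This proves (6.3).

The band is symmetric and $Z_i(-z)=-Z_i(z)$, so (6.3) bounds $|Z_i|$ on the band by $(\mathsf P+\varepsilon)\sqrt M$. If $d\,\mathsf P\sqrt a<\sqrt{2/\pi}$ and $\varepsilon$ is small, then (6.1) is positive for all $i$ and $z$.

If instead $d\,\mathsf P\sqrt a>\sqrt{2/\pi}$, take $i=1$ and the maximiser $z$ in (6.3) for the slice. There $z\cdot\xi_1=1$, $\sigma_1^z=1$ and $Z_1(z)\le-(\mathsf P-\varepsilon)\sqrt M$. For small $\varepsilon$, (6.1) is negative.

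Both conclusions hold w.o.p., and so almost surely for all large $N$. ∎

## References

[1] D. J. Amit, H. Gutfreund, H. Sompolinsky. Spin-glass models of neural networks. *Phys. Rev. A* 32 (1985), 1007–1018.

[2] E. Bolthausen, N. Kistler. On a nonhierarchical version of the generalized random energy model. *Ann. Appl. Probab.* 16 (2006), 1–14.

[3] S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[4] A. Bovier. Sharp upper bounds on perfect retrieval in the Hopfield model. *J. Appl. Probab.* 36 (1999), 941–950.

[5] A. Bovier, I. Kurkova. Derrida's generalized random energy models I, II. *Ann. Inst. H. Poincaré Probab. Statist.* 40 (2004), 439–495.

[6] J. Bruck, V. P. Roychowdhury. On the number of spurious memories in the Hopfield model. *IEEE Trans. Inform. Theory* 36 (1990), 393–397.

[7] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. arXiv:math/0510424.

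[8] V. Chernozhukov, D. Chetverikov, K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.* 41 (2013), 2786–2819.

[9] M. Demircigil, J. Heusel, M. Löwe, S. Upgang, F. Vermet. On a model of associative memory with huge storage capacity. *J. Stat. Phys.* 168 (2017), 288–299.

[10] B. Derrida. A generalization of the random energy model which includes correlations between energies. *J. Physique Lett.* 46 (1985), 401–407.

[11] V. Gayrard. Mixed memories in Hopfield networks. arXiv:2504.04879.

[12] J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *Proc. Natl. Acad. Sci. USA* 79 (1982), 2554–2558.

[13] H. Koch, J. Piasko. Some rigorous results on the Hopfield neural network model. *J. Stat. Phys.* 55 (1989), 903–928.

[14] D. Krotov, J. J. Hopfield. Dense associative memory for pattern recognition. *Adv. Neural Inf. Process. Syst.* 29 (2016), 1172–1180.

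[15] M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[16] R. J. McEliece, E. C. Posner, E. R. Rodemich, S. S. Venkatesh. The capacity of the Hopfield associative memory. *IEEE Trans. Inform. Theory* 33 (1987), 461–482.

[17] D. Panchenko. The Parisi formula for mixed $p$-spin models. *Ann. Probab.* 42 (2014), 946–958.

[18] N. Weinberger, O. Shayevitz. Self-predicting Boolean functions. arXiv:1801.04103.
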